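# When Do Low-rank Hessians Help? The Minimax Complexity of Zeroth-order Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $F(x)=\frac1N\sum_{\xi=1}^N f(x;\xi)$ over $\mathbb R^n$ from function values, when every component is smooth and has a Hessian of rank at most $r$ at every point. Liu, Peng, Wang and Yu obtained a second-order $\eta$-stationary point in this setting with $\mathcal O(n\eta^{-7/2}+n^2r\eta^{-5/2})$ evaluations. We determine how much low rank can save. For small $\eta$ and all $\log(1/\eta)\le r\le n$, the optimal number of evaluations for an $\eta$-stationary point is
$$\Theta\big(\min\{n\eta^{-3},\ r\eta^{-4}\}\big).$$
The same rate is optimal for second-order stationarity unless $r$ is exponentially large in a power of $1/\eta$. For smaller ranks, down to an absolute constant, it is optimal up to a factor $\eta^{\mathcal O(1/r)}$. The main contribution is the lower bound, which holds for all randomized algorithms and allows unlimited reuse of components.

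## 1 Introduction

Training a model on $N$ data points leads to the problem
$$\min_{x\in\mathbb R^n}F(x):=\frac1N\sum_{\xi=1}^N f(x;\xi).\tag{1}$$
We consider the stochastic regime, in which $N$ may be arbitrarily large. An algorithm sees only values $f(x;\xi)$ and pays for each one.

### 1.1 Low-rank Hessians in Zeroth-order Optimization

The loss of one data point often curves in few directions. Its Hessian has rank at most one in linear and logistic regression, and at most $r$ in a linear model with $r$ outputs. A pointwise rank bound also allows these directions to change with $x$.

Zeroth-order methods, meanwhile, are now run in very high dimension (Malladi et al., 2023), although their classical guarantees grow at least linearly with $n$. Liu et al. (2024) asked whether low-rank component Hessians make such methods more efficient. Using matrix recovery, they reduced the Hessian cost of the cubic Newton method of Balasubramanian and Ghadimi (2022) from $\widetilde{\mathcal O}(n^4\eta^{-5/2})$ to $\mathcal O(n^2r\eta^{-5/2})$. The gradient cost remained $\mathcal O(n\eta^{-7/2})$.

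### 1.2 The Key Question

Speeding up one method does not show that the problem itself has become easier. We therefore ask:

> *What is the optimal number of evaluations as a function of $n$, $r$ and $\eta$, and when is it smaller than without a rank bound?* **(Q)**

### 1.3 Our Approach

#### 1.3.1 A Hard Instance with Low-rank Components

We force an algorithm to solve about $1/\eta$ independent estimation problems. Each asks for a vector $\theta\in\mathbb R^d$ and costs about $d/\eta^2$ evaluations. Solving it releases a key, and all keys are needed to locate a stationary point. The gate that releases a key must meet two requirements.

- **(R1)** It has a low-rank Hessian everywhere. This excludes a direct test of the distance $\|y-\theta\|$ from a query $y$. It also excludes the radial clipping used in the usual chain constructions.
- **(R2)** It withstands repeated exact evaluation. This excludes a test of $\langle\theta,y\rangle$, from which about $d$ large queries recover $\theta$.

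Our gate is a compactly supported bump applied to $S(y-\theta)$. Here $S$ is a random projection to $m\asymp r$ dimensions, drawn independently for each component and *hidden from the algorithm*. A closed gate returns zero, so the algorithm cannot tell which $m$ directions are being tested. To open it, the algorithm must estimate all of $\theta$.

This gate is weak. Since $\|S\|=\sqrt{d/m}$, a Lipschitz Hessian allows it to exert a force of only about $m/d$, over a short distance. We amplify that displacement with a narrow hidden cone. The force exceeds $\eta$ when $d\lesssim r/\eta$, which gives the bound $\min\{n,r/\eta\}\,\eta^{-3}$.

#### 1.3.2 A Matching Algorithm

For $n\le r/\eta$ we use variance reduction and ignore the rank. For $n>r/\eta$ we use Gaussian directions, whose noise costs a factor $r$ rather than $n$. Occasional negative-curvature steps give second-order stationarity.

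### 1.4 Prior Arts

Without a rank bound, Fang et al. (2018) reached $\eta$-stationarity with $\mathcal O(n\eta^{-3})$ evaluations. For derivative oracles, lower bounds of order $\eta^{-3}$ were proved by Arjevani et al. (2020, 2023), building on Carmon et al. (2020). Chen et al. (2026) extended them, up to logarithms, to reusable samples with Lipschitz Hessians. These lower bounds contain no factor $n$ and impose no rank constraint.

Two recent papers multiply the costs of dimension and accuracy by chaining estimation problems, as we do. Zhang et al. (2026) treat nonsmooth problems on a ball. Xia and Yuan (2026) prove an $\Omega(n\eta^{-4})$ bound for $n\gtrsim\eta^{-2}\log(1/\eta)$ when $F$ is smooth and the components are only required to be Lipschitz. These are the closest lower bounds we know. Neither covers smooth low-rank components.

Another line of work replaces $n$ by a trace of the Hessian (Yue et al., 2023; Malladi et al., 2023). Akiyama (2026) showed that a pointwise trace-norm bound suffices for dimension-free descent along Gaussian directions. Peng et al. (2026) studied the price of determinism under a trace bound.

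We borrow several devices. A hidden channel in a landscape that slopes back to its start goes back to Hirsch et al. (1989) and Vavasis (1993). Noisy linear measurements underlie the convex lower bounds of Duchi et al. (2015). A clock coordinate that switches the directions of curvature also appears in an example of Akiyama (2026). Our algorithm uses the gradient estimator of Li et al. (2021), the Chebyshev curvature search of Allen-Zhu and Li (2018), and the random alternation of steps of Arjevani et al. (2020).

### 1.5 Summary of Contributions

- We prove that every algorithm needs $\Omega(\eta^{K/r}\min\{n\eta^{-3},r\eta^{-4}\})$ evaluations, where $K$ is an absolute constant (Theorem 1). The hard instances satisfy all assumptions of Liu et al. (2024).
- We give a matching algorithm (Theorem 2). Together these answer **(Q)**: for $r\ge\log(1/\eta)$, the rank bound changes the complexity by a factor of order $\min\{1,r/(n\eta)\}$. In particular, it gives no improvement in order when $r\ge n\eta$.

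## 2 Notations and Conventions

Norms are Euclidean norms and the induced operator norms. The letters $C,c$ denote positive absolute constants that may change from line to line. Let $\mathcal F(n,r)$ be the class of problems (1), with any $N$ and with $C^2$ components, that satisfy the following assumptions.

**Assumption 1.** $\|\nabla^2f(x;\xi)-\nabla^2f(x';\xi)\|\le\|x-x'\|$ for all $x,x',\xi$.

**Assumption 2.** $\operatorname{rank}\nabla^2f(x;\xi)\le r$ for all $x,\xi$.

**Assumption 3.** $F(0)-\inf F\le1$. For all $x$ and uniformly random $\xi$,
$$\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le1,\qquad \mathbb E\|\nabla^2f(x;\xi)\|^2\le1.$$

By rescaling $f$, other fixed positive bounds give the same rates.

An algorithm knows $N$, may randomize, and chooses queries $(x,\xi)$ adaptively. It receives $f(x;\xi)$ exactly and may output any point.

**Definition.** $\mathcal Q_1(n,r,\eta)$ is the least number of evaluations with which some algorithm, on every problem in $\mathcal F(n,r)$, outputs $x$ with $\|\nabla F(x)\|\le\eta$ with probability at least $1/2$. We define $\mathcal Q_2(n,r,\eta)$ by also requiring $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt\eta$.

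A *sketch* is a matrix $S=\sqrt{d/m}\,\Pi$, where $\Pi$ consists of the first $m$ rows of a Haar orthogonal $d\times d$ matrix. We use four standard facts.

- **(F1)** A sketch satisfies $\mathbb ES^\top S=I$. For a unit vector $e$ and $0<a<1$, we have $\mathbb E\|Se\|^4\le3$ and $\mathbb P(\|Se\|\le a)\le(2a)^m$. The last bound follows from Dasgupta and Gupta (2003, Lemma 2.2).
- **(F2)** A uniform unit vector in $\mathbb R^m$ lies in a given ball of radius $a$ with probability at most $a^{m-1}$. This follows from the monotonicity of surface area for convex bodies.
- **(F3)** For $p\le k$, the singular values of a standard Gaussian $p\times k$ matrix all lie within $\sqrt p+a$ of $\sqrt k$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001). For $G\sim\mathcal N(0,I_d/d)$, we have $\mathbb P(\|G\|>1+a)\le e^{-da^2/2}$.
- **(F4)** For symmetric $p\times p$ matrices $H_i$ and independent random signs $\epsilon_i$, we have $\mathbb E\|\sum\epsilon_iH_i\|\le(2\log(2p)\sum\|H_i\|^2)^{1/2}$ (Tropp, 2015).

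## 3 The Hard Instance, the Algorithm Procedure and Main Results

### 3.1 The Hard Instance

Let $\rho_0$ be a sufficiently small absolute constant. Take $0<\rho\le\rho_0$ and integers $m\ge2$, $T\ge\rho^{-14}$ and $m\le d\le mT$. Set
$$\delta=\rho^4,\qquad L=\rho^{-4},\qquad w=T^{-1/2}.$$
Fix a smooth function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\psi'>0$ on $(1,2)$ and $\psi(3-a)=1-\psi(a)$. Define the bump $b(v)=1-\psi(\|v\|)$.

The variable is $x=(t,z,u,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^d$. For $s=0,\dots,T-1$, *stage $s$* is the region $3s\le t<3s+3$. It has a unit vector $\kappa_s\in\mathbb R^m$, its *key*, and a vector $\theta_s\in\mathbb R^d$, its *target*. Put $o_s=\frac2\rho\sum_{j<s}\kappa_j$ for $0\le s\le T$. Within stage $s$ we write
$$\tau=t-3s,\qquad v=z-o_s,\qquad \lambda=1+(2/\rho-1)\psi(\tau-1).$$

**The channel.** In stage $s$, let
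$$\Gamma(t,z)=(1-\psi(\tau))\,b(v/2)+\psi(\tau)\,b\Big(\frac{v/\lambda-\kappa_s}{\rho}\Big).\tag{2}$$
Set $\Gamma=b(z/2)$ for $t<0$ and $\Gamma=b((z-o_T)/2)$ for $t\ge3T$. The pieces join smoothly. The cross-section of the channel starts as a wide ball around $o_s$, narrows to a small exit around $o_s+\kappa_s$, and then grows into the wide ball around $o_{s+1}$.

Define
$$\beta(t)=\int_0^t\big(2\psi(a+2)-1\big)da,\qquad D(t)=1+2\int_{-\infty}^t\big(\psi(a+2)-\psi(a-3T+1)\big)da,$$
$$V(t,z)=L\big(\beta(t)-D(t)\Gamma(t,z)\big)+2\delta\sqrt{1+\|z\|^2}.$$
Then $\beta\ge-1$ and $1\le D\le CT$. Also $\beta'=1$ for $t\ge0$, and $\beta'-D'=-1$ for $t\le3T$.

**The guide to the exit.** Let $h,A,B,\ell$ vanish at $0$ and have derivatives
$$h'(a)=\psi(2a/w),\quad A'(a)=2-2\psi(a/w),\quad B'(a)=2\psi(a/w)-2\psi(a/2),\quad \ell'(a)=e^{-a^2/2}.$$
Put $\bar u=u/\|u\|$ and $\omega_s(z)=(1-\|z-o_s-\kappa_s\|^2/36)_+^4$.

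A *sample* is a tuple $\xi=(R,(S_s,G_s)_{s<T})$ with independent entries, where $R$ and $S_s$ are sketches and $G_s\sim\mathcal N(0,I_d/d)$. Define
$$\begin{aligned}W_s={}&TL\,\ell\Big(\frac{\langle G_s+\theta_s/T,\,y\rangle}{L}\Big)+b\Big(\frac{S_s(y-\theta_s)}{\rho^2}\Big)A(\|u\|)\langle\kappa_s,\bar u\rangle\\&+\big(B(\|u\|)+\omega_s(z)\psi(\|u\|)\big)\,b\Big(\frac{\bar u-\kappa_s}{\rho}\Big),\end{aligned}\tag{3}$$
where the last two terms are zero at $u=0$. We call the three terms the *measurement*, the *gate* and the *cone*. On average, the measurement draws $y$ to $\theta_s$. The gate then moves $u$ a distance of order $w$ toward $\kappa_s$. The cone carries $u$ to a distance of order one and then draws $z$ to the exit.

The window $\chi(\tau)=\psi(\tau+1)-\psi(\tau-1)$ vanishes outside $(0,3)$ and equals $1$ on $[1,2]$. The unscaled components and their mean are
$$\varphi(x;\xi)=V(t,z)+h(\|u\|)+T\sqrt{1+\|Ry\|^2/T}-\sum_{s<T}\chi(t-3s)W_s,\qquad \Phi=\mathbb E_\xi\varphi.\tag{4}$$
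Sampling and rescaling these functions gives our main result.

**Theorem 1.** *There are absolute constants $K,c>0$ such that, for $K\le r\le n$ and $0<\eta\le e^{-K}$,*
$$\mathcal Q_2(n,r,\eta)\ \ge\ \mathcal Q_1(n,r,\eta)\ \ge\ c\,\eta^{K/r}\min\{n\eta^{-3},\,r\eta^{-4}\}.$$
*More precisely, for every algorithm using fewer evaluations than the right-hand side, there is a problem in $\mathcal F(n,r)$ on which its output satisfies $\|\nabla F\|\ge2\eta$ with probability at least $4/5$. The first three derivatives of every component of this problem are bounded by $1/2$ everywhere.*

The lower bound therefore also applies to stationarity in expectation.

### 3.2 The Matching Algorithm

Let $\eta\le1/4$, and let $c_0$ be a small absolute constant. Set
$$\gamma=\sqrt\eta,\qquad\varepsilon=c_0\eta,\qquad\iota=c_0^2\gamma,\qquad J=\lceil\varepsilon^{-2}\rceil,\qquad m_2=\lceil C\iota^{-2}\log(r/\iota)\rceil.$$
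We use **Option 1** if $n\le r/\eta$ and **Option 2** otherwise. All samples are fresh uniform indices. We state the method with exact directional derivatives and replace them by finite differences in Section 5.2.

**Algorithm 1.** Start from $x_0=0$. For $j=0,\dots,J-1$:

1. Form a gradient estimate $g_j$.
   - *Option 1.* If $j=0$, and otherwise with probability $\varepsilon$, average $\lceil\varepsilon^{-2}\rceil$ component gradients at $x_j$. In the remaining case, add to $g_{j-1}$ an average of differences $\nabla f(x_j;\xi)-\nabla f(x_{j-1};\xi)$. Use $\lceil1/\varepsilon\rceil$ differences after a gradient step and $\lceil\gamma^3/\varepsilon^3\rceil$ after a curvature step.
   - *Option 2.* Average $m_1=\lceil r/\varepsilon^2\rceil$ independent copies of $\langle\nabla f(x_j;\xi),a\rangle a$, where $a\sim\mathcal N(0,I_n)$.
2. With probability $1-\gamma$, take the *gradient step* $x_{j+1}=x_j-g_j/2$.
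3. Otherwise take a *curvature step*. Let $\widehat H$ be the average of $m_2$ component Hessians at $x_j$. In Option 1, set $k=n$ and $U=I_n$. In Option 2, set $k=64rm_2$ and draw $U\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1/k)$ entries. Draw $v_0$ uniformly from the sphere of radius $\iota$ in $\mathbb R^k$, and compute
$$v'=\mathsf T_\nu\Big(I-\tfrac15\big(U^\top\widehat HU+\tfrac\gamma{16}I\big)\Big)v_0,\qquad v=\frac{v'}{\max\{1,\|v'\|\}},\qquad x_{j+1}=x_j+\frac\gamma{36}Uv.$$
Here $\mathsf T_\nu$ is the Chebyshev polynomial of degree $\nu=\lceil C\gamma^{-1/2}\log(k/\iota)\rceil$. The matrix $\widehat H$ is accessed only through bilinear forms.

Output a uniformly random one of $x_0,\dots,x_{J-1}$.

**Theorem 2.** *For $1\le r\le n$ and $0<\eta\le1/4$,*
$$\mathcal Q_1\le C\min\{n\eta^{-3},r\eta^{-4}\},\qquad \mathcal Q_2\le C\big(1+\eta^{1/4}\log^3(r/\eta)\big)\min\{n\eta^{-3},r\eta^{-4}\}.$$

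Since $\eta^{K/r}\ge e^{-K}$ for $r\ge\log(1/\eta)$, the two theorems combine as follows.

**Corollary 3.** *If $\eta\le e^{-K}$ and $\log(1/\eta)\le r\le n$, then $\mathcal Q_1\asymp\min\{n\eta^{-3},r\eta^{-4}\}$. If also $r\le\exp(\eta^{-1/12})$, then $\mathcal Q_2$ has the same order.*

**Remark.** Liu et al. (2024) bound only central moments of the component Hessians. Theorem 1 holds in their class as well. Theorem 2 uses the uncentered bound in Assumption 3, which additionally makes $\nabla F$ Lipschitz.

## 4 Lower Bound Analysis

### 4.1 Rank, Smoothness and Stationary Points

Throughout this subsection, assume $\|\theta_s\|\le1/\rho$ for all $s$. Call a sample *regular* if $\|G_s\|\le1/\rho$ for all $s$.

**Lemma 4.** *There is an absolute constant $K_1$ such that the following holds with $\Lambda=\rho^{-K_1}T$. Each $\varphi(\cdot;\xi)$ is $C^3$, has Hessian rank at most $4m+2$, and satisfies $\varphi\ge-\Lambda$ and $\varphi(0;\xi)\le\Lambda$. Its gradient has norm at most $\Lambda(1+\|G_s\|)$ in stage $s$ and at most $\Lambda$ outside the stages. If $\xi$ is regular, its first three derivatives are bounded by $\Lambda$ everywhere.*

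*Proof.* In stage $s$, the function depends on $x$ only through
$$\big(t,\ z,\ u,\ Ry,\ S_sy,\ \langle G_s+\theta_s/T,y\rangle\big),$$
a linear image of dimension at most $4m+2$. Outside the stages the last two entries are absent. The rank bound extends to the stage boundaries by continuity.

We bound the terms of (4) in turn, for derivative orders $j=1,2,3$.

- On the support of (2) we have $\|v\|\le C/\rho$. Hence the derivatives of $\Gamma$ are at most $\rho^{-C}$, and those of $V$ are at most $\rho^{-C}T$.
- Since $\|R\|\le\sqrt T$, the derivatives of $T\sqrt{1+\|Ry\|^2/T}$ are at most $CT$.
- The measurement is bounded by $CTL$. Its $j$-th derivative is at most $CT(1+\|G_s\|)^j$.
- The functions $h(\|u\|)$ and $A(\|u\|)\langle\kappa_s,\bar u\rangle$ equal $0$ and $2\langle\kappa_s,u\rangle$, respectively, near $u=0$. By scaling, their $j$-th derivatives are at most $Cw^{1-j}$. The second function is bounded by $3w$.
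- Since $\|S_s\|\le1/w$, the $j$-th derivative of $b(S_s(y-\theta_s)/\rho^2)$ is at most $\rho^{-C}w^{-j}$. By the product rule, that of the gate is at most $\rho^{-C}w^{1-j}$.
- The cone is bounded by $7$ and vanishes for $\|u\|\le w$. For $0\le i\le3$ we have $|B^{(i)}(a)|\le Ca^{1-i}$, and the $i$-th derivative of $b((\bar u-\kappa_s)/\rho)$ is at most $C(\rho\|u\|)^{-i}$. So the $j$-th derivative of the cone is at most $\rho^{-C}w^{1-j}$.

Now $w^{1-j}\le T$, and the windows have bounded derivatives and are nonzero on disjoint intervals. This proves the derivative bounds. The value bounds follow from $V\ge-CLT$, $|W_s|\le CLT$ and $\varphi(0;\xi)\le T+2\delta$. ∎

Call $x$ *terminal* if $t\ge3T$ and $\|z-o_T\|<4$.

**Lemma 5.** *If $\|\nabla\Phi(x)\|\le\delta$, then $x$ is terminal.*

*Proof.* If $t<0$, the two terms of $\nabla_z\Phi=\nabla_zV$ are nonnegative multiples of $z$. Thus $2\|z\|/\sqrt{1+\|z\|^2}\le1$. It follows that $\Gamma=1$ and $\partial_t\Phi=-L$, a contradiction. If $t\ge3T$ and $x$ is not terminal, then $\Gamma=0$ and $\partial_t\Phi=L$, again a contradiction.

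It remains to exclude every stage $s$. We drop the index $s$.

*Step 1: the variable $y$.* Let $\Psi(y)$, $Y(y)$ and $q(y)$ be the expectations of $T\sqrt{1+\|Ry\|^2/T}$, of the measurement, and of $b(S(y-\theta)/\rho^2)$. The function $\Psi$ is convex. By (F1) and the inequalities of Hölder and Markov,
$$\|\nabla\Psi(y)-y\|\le\frac{3\|y\|^3}{2T},\qquad\|\nabla q\|\le C\rho^{-2},\qquad 0\le1-q(y)\le\frac{\|y-\theta\|^2}{\rho^4}.\tag{5}$$
For a standard Gaussian $Z$, we have $\mathbb E\ell(a+a'Z)=\ell(a/\sqrt{1+a'^2})$. With $\sigma^2=1+\|y\|^2/(dL^2)$, this gives
$$Y=TL\,\ell\Big(\frac{\langle\theta,y\rangle}{TL\sigma}\Big),\qquad \nabla Y=\frac1\sigma\,\ell'\Big(\frac{\langle\theta,y\rangle}{TL\sigma}\Big)\Big(I-\frac{yy^\top}{dL^2\sigma^2}\Big)\theta.\tag{6}$$
In particular, $\|\nabla Y\|\le1/\rho$ and $|Y|\le\|y\|/\rho$.

The gate contributes at most $Cw\rho^{-2}\le\delta$ to $\nabla_y\Phi$. Hence $\|\nabla\Psi-\chi\nabla Y\|\le2\delta$, and so $\|\nabla\Psi\|\le1/\rho+2\delta$. By (5) and convexity, the radial derivative of $\Psi$ is at least $2/\rho-\delta$ when $\|y\|\ge2/\rho$. Therefore
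$$\|y\|<2/\rho,\qquad|\mathbb EW|\le C\rho^{-2}.$$
Now (5) and (6) give $\|\nabla\Psi-y\|\le\delta$ and $\|\nabla Y-\theta\|\le C\rho^5\le\delta$. Consequently,
$$\text{if }\chi(\tau)=1,\text{ then }\|y-\theta\|\le4\delta\text{ and }1-q(y)\le16\delta.\tag{7}$$

*Step 2: the case $\tau\notin(1,2)$.* We have
$$\partial_t\Phi=L(1-2\Gamma)-LD\,\partial_t\Gamma-\chi'(\tau)\,\mathbb EW.\tag{8}$$
All terms of $\nabla_z\Phi$ other than $-LD\nabla_z\Gamma$ are bounded by $C$, so $LD\|\nabla_z\Gamma\|\le C$.

If $\tau\le1$, then $\partial_t\Gamma=0$. If $\tau\ge2$, then $\partial_t\Gamma=-\lambda'\langle v/\lambda,\nabla_z\Gamma\rangle$, and $\|v/\lambda\|\le2$ on the support of $\Gamma$. In both cases $LD|\partial_t\Gamma|\le C/\rho$. Equation (8) then gives $|1-2\Gamma|\le C\rho^2$.

For these values of $\tau$, the function $\Gamma(t,\cdot)$ is a single translate of $b$, dilated by $2$ or by $\lambda\rho\le2$. Where it is close to $1/2$, we therefore have $\|\nabla_z\Gamma\|\ge c$. This contradicts $LD\|\nabla_z\Gamma\|\le C$.

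From now on $\tau\in(1,2)$, where $\chi=\lambda=1$ identically.

*Step 3: the variable $u$.* Let $a=\|u\|$, and let $\alpha\in[0,\pi]$ be the angle between $u$ and $\kappa$. Put
$$p(\alpha)=1-\psi\big(2\sin(\alpha/2)/\rho\big),\qquad\widetilde B(a)=B(a)+\omega(z)\psi(a).$$
By (7), replacing $q$ by $1$ changes $\nabla_u\Phi$ by at most $C\delta$. Hence the $u$-gradient of $h(a)-A(a)\cos\alpha-\widetilde B(a)p(\alpha)$ has norm at most $C\delta$. This gradient equals $-2\kappa$ at the origin, so $u\ne0$. Since $p'\le0$, its radial and angular parts give
$$|h'-A'\cos\alpha-\widetilde B'p|\le C\delta,\qquad\frac{A\sin\alpha+\widetilde B\,|p'|}{a}\le C\delta.\tag{9}$$

Suppose $a\le2w$. Then $A\ge a$, so $\sin\alpha\le C\delta$. There are two cases.

- If $\alpha\le\pi/2$, then $p=1$. Since $A'+\widetilde B'=2$, the radial part is at most $1-2\cos\alpha<-1/2$.
- If $\alpha>\pi/2$, then $p=0$. Since $h'=1$ or $A'=2$, the radial part is at least $1$.

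Both contradict (9). Thus $a>2w$, where $h'=1$ and $A'=0$, and so $|1-\widetilde B'p|\le C\delta$.

We have $0\le\widetilde B'\le C$, with $\widetilde B'=0$ on $[4,\infty)$. Hence $a<4$ and $p\ge c$. On $[2w,4]$ the function $B$ is concave, with $B(2w)=w$ and $B(4)=6-3w$, so $B(a)\ge a/2$. By (9), $|p'|\le C\delta$. But $|p'|$ is bounded below by a positive absolute constant wherever $c\le p\le3/4$. So $p>3/4$, and therefore $\widetilde B'<2$. Since $\widetilde B'\ge2$ on $[2w,2]$, we conclude that $a>2$ and
$$\psi(a)p(\alpha)>3/4.$$

*Step 4: the variable $z$.* We have
$$\|-LD\nabla_z\Gamma-\psi(a)p(\alpha)\nabla\omega\|\le3\delta.$$
The vector $-\nabla_z\Gamma$ is a nonnegative combination of $v-\kappa$ and $v$, and $v$ occurs only when $\|v\|\ge2$. Its inner product with $v-\kappa$ is thus nonnegative. The vector $-\nabla\omega$ is a nonnegative multiple of $v-\kappa$, with norm at least $c\rho$ when $\rho\le\|v-\kappa\|\le5$.

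Since $\delta=\rho^4$, either $\|v-\kappa\|<\rho$ or $\|v-\kappa\|>5$. In the first case both bumps in (2) equal $1$, and (8) gives $\partial_t\Phi=-L$. In the second case both vanish, and $\partial_t\Phi=L$. Each is a contradiction. ∎

### 4.2 The Cost of Reaching a Terminal Point

Draw the keys uniformly from the unit sphere, draw the targets from $\mathcal N(0,I_d/d)$, and draw samples $\xi_1,\dots,\xi_N$. All these variables are independent. Write $S_{i,s}$ and $G_{i,s}$ for the entries of $\xi_i$.

**Lemma 6.** *Let a deterministic algorithm make at most $Q=dT^3$ queries $(x,i)\mapsto\varphi(x;\xi_i)$. The probability that it queries a terminal point is at most $4mT^5(4\rho)^{m-1}$.*

*Proof.* A query *opens* stage $s$ if it lies in stage $s$ and $\|S_{i,s}(y-\theta_s)\|<2\rho^2$. It *touches* $\kappa_s$ if one of the following holds:

- it lies in stage $s$, and $\bar u$ or $v/\lambda$ is within $2\rho$ of $\kappa_s$;
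- it lies in a stage $s'>s$, and $z$ is within $7$ of $o_{s'}$ or of $o_{s'}+\lambda\kappa_{s'}$;
- it is terminal.

The key $\kappa_s$ enters each later center with coefficient $2/\rho$. Thus, for a fixed query and fixed other keys, touching confines $\kappa_s$ to at most two balls of radius $4\rho$.

*Keys cannot be guessed.* Let $\mathcal A_s$ be the event that some query touches $\kappa_s$ and no earlier query opens stage $s$. Consider a modified oracle. In stage $s$, it omits the gate, the cone and the second term of (2). For $t\ge3s+3$, it sets $\Gamma$ and every $\omega_{s'}$ to zero.

This oracle does not involve $\kappa_s$. It agrees with the true oracle on every query that neither opens stage $s$ nor touches $\kappa_s$. On $\mathcal A_s$, the two runs therefore make the same queries up to and including the first touch. In the modified run, $\kappa_s$ is independent of the queries and the other keys. By (F2),
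$$\mathbb P(\mathcal A_s)\le2Q(4\rho)^{m-1}.$$

*Gates are expensive to open.* Let $\mathcal B_s$ be the event that one of the first $dT^2$ queries in stage $s$ opens it. Now modify the true oracle by omitting only the gate of stage $s$. The two runs make the same queries up to and including the first opening, so it suffices to bound the probability of this event in the modified run.

That run does not involve the matrices $S_{i,s}$. It involves $\theta_s$ only through the numbers $\langle G_{i,s}+\theta_s/T,y\rangle$ at queries in stage $s$. Condition on all variables other than $\theta_s$, $(G_{i,s})_i$ and $(S_{i,s})_i$, and reveal these numbers as they occur.

For a query $(x,i)$ in stage $s$, take the component of $y$ orthogonal to the earlier vectors $y$ queried in that stage with the same $i$. If it is zero, the query reveals nothing new. Otherwise normalize it to a unit vector $e$. The new information is $\langle G_{i,s}+\theta_s/T,e\rangle$. Given $\theta_s$ and the past, this has law $\mathcal N(\langle\theta_s,e\rangle/T,1/d)$.

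Each $e$ is determined by the past. By Bayes' rule, the posterior of $\theta_s$ after $j\le dT^2$ observations is Gaussian with precision matrix
$$d\Big(I+T^{-2}\sum_{l\le j}e_le_l^\top\Big).$$
Its trace is at most $2d^2$, so its determinant is at most $(2d)^d$. The posterior density is therefore at most $(d/\pi)^{d/2}$. A ball of radius $\rho$ has volume at most $(2\pi\mathrm e/d)^{d/2}\rho^d$. Hence the next query in stage $s$ satisfies $\|y-\theta_s\|\le\rho$ with probability at most $(4\rho)^d\le(4\rho)^m$.

The matrices $(S_{i,s})_i$ are independent of the modified run and of $\theta_s$. So if $\|y-\theta_s\|>\rho$, (F1) bounds the conditional probability of opening by $(4\rho)^m$. Thus
$$\mathbb P(\mathcal B_s)\le2dT^2(4\rho)^m.$$

*Conclusion.* A terminal query touches every key. If no $\mathcal A_s$ occurs, every stage must then have been opened. If in addition no $\mathcal B_s$ occurs, every stage has received more than $dT^2$ queries, which exceeds the budget. A union bound over $s$, with $d\le mT$, proves the lemma. ∎

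### 4.3 Proof of Theorem 1

Choose
$$m=\Big\lfloor\frac{r-2}4\Big\rfloor,\qquad\rho=\rho_0\,\eta^{5/(m-1)},\qquad T=\Big\lfloor\frac{\rho^{K_1+4}}{8\eta}\Big\rfloor,\qquad d=\min\{n-2m-1,\ mT\}.$$
If $K$ is large enough, the conditions $r\ge K$ and $\eta\le e^{-K}$ imply $\rho^{K_1+18}\ge16\eta$, and hence $T\ge\rho^{-14}$. Also $n-2m-1\ge n/2\ge m$. So the parameters meet the requirements of Section 3.1, and after enlarging $K$,
$$Q=dT^3\ge c\,\eta^{K/r}\min\{n\eta^{-3},r\eta^{-4}\}.$$

Draw the data as in Section 4.2. Let $\varphi^\circ(\cdot;\xi)$ equal $\varphi(\cdot;\xi)$ if $\xi$ is regular, and zero otherwise. Define
$$f(x;i)=\frac{\varphi^\circ(x;\xi_i)}{2\Lambda},\qquad i=1,\dots,N,$$
ignoring any remaining coordinates of $\mathbb R^n$. By Lemma 4, this problem lies in $\mathcal F(n,r)$ and has the stated derivative bounds whenever all targets have norm at most $1/\rho$.

By (F3), the probability that a sample is irregular is at most $p_0=Te^{-m/(4\rho^2)}$. The same bound holds for the probability that some target has norm above $1/\rho$. We have $T\le1/\eta\le\rho^{-m}$, and $e^{-1/(8\rho^2)}$ tends to zero faster than any power of $\rho$. For small enough $\rho_0$, it follows that
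$$Qp_0\le\frac1{20},\qquad2\Lambda\sqrt{p_0}\le\frac\delta4,\qquad4mT^5(4\rho)^{m-1}\le4m(4\rho_0)^{m-1}\le\frac1{20}.\tag{10}$$

Fix the random seed of an algorithm that makes fewer than $Q$ evaluations, and let $\hat x$ be its output. Each of the following events has probability at most $1/20$.

1. *Some target has norm above $1/\rho$.* This follows from (10).
2. *An irregular sample is queried.* A sample is independent of the past when its index is first used, so the probability is at most $Qp_0$.
3. *Only regular samples are queried, and $\hat x$ is terminal.* In this case the run agrees with the run on $\varphi/(2\Lambda)$. Apply Lemma 6, counting $\hat x$ as a last query.
4. *Event 1 fails, and $\|2\Lambda\nabla F(\hat x)-\mathbb E_\xi\nabla\varphi^\circ(\hat x;\xi)\|>\delta/4$.* Given the keys, the targets, and the queried indices with their samples, $\hat x$ is fixed and the other samples remain independent copies of $\xi$. The expected deviation is thus at most $2\Lambda Q/N+\Lambda/\sqrt N$. Take $N$ large and apply Markov's inequality.

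Suppose none of these events occurs. By Lemma 4, the Cauchy–Schwarz inequality and (10),
$$\|\mathbb E_\xi\nabla\varphi^\circ(\hat x;\xi)-\nabla\Phi(\hat x)\|\le2\Lambda\sqrt{p_0}\le\delta/4.$$
By Lemma 5, $\|\nabla\Phi(\hat x)\|>\delta$. Hence $\|\nabla F(\hat x)\|>\delta/(4\Lambda)\ge2\eta$.

So with probability at least $4/5$, the problem is admissible and the output has gradient norm at least $2\eta$. Averaging over the seed and then fixing the data gives one admissible problem on which this happens with probability at least $4/5$. ∎

## 5 Algorithm Analysis

Assumptions 2 and 3 imply that $\nabla^2F$ has operator norm at most $1$ and trace norm at most $r$. They also imply
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\le\|x-x'\|^2.$$
The constants in Lemmas 7–9 do not depend on $c_0$.

### 5.1 Gradient and Curvature Steps

**Lemma 7.** *If $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma\preceq\sigma^2I$, then $\mathbb EF(x+Z)\le F(x)+r\sigma^2/2$.*

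*Proof.* Gaussian integration by parts gives
$$\frac d{da}\mathbb EF(x+\sqrt aZ)=\frac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2F(x+\sqrt aZ)\big)\le\frac{r\sigma^2}2.$$
Integrate over $a\in[0,1]$. ∎

**Lemma 8.** *In both options,*
$$\sum_{j<J}\mathbb E\big[F(x_j-g_j/2)-F(x_j)\big]\le-\frac14\sum_{j<J}\mathbb E\|\nabla F(x_j)\|^2+J\varepsilon^2.$$

*Proof.* In Option 1, let $e_j=\mathbb E\|g_j-\nabla F(x_j)\|^2$. A curvature step has probability $\gamma$ and length at most $\gamma$. The batch sizes therefore give $e_0\le\varepsilon^2$ and
$$e_{j+1}\le(1-\varepsilon)e_j+\frac\varepsilon4\mathbb E\|g_j\|^2+2\varepsilon^3.$$
Summing gives $\sum_{j<J}e_j\le3J\varepsilon^2+\frac14\sum_{j<J}\mathbb E\|g_j\|^2$. The claim now follows from the smoothness inequality
$$F(x-g/2)-F(x)\le-\tfrac14\|\nabla F(x)\|^2-\tfrac18\|g\|^2+\tfrac14\|g-\nabla F(x)\|^2.$$

In Option 2, condition on $x_j=x$ and write $f_i=f(\cdot;\xi_i)$. Let $\zeta_i$ be the coordinate of the Gaussian direction $a_i$ along $\nabla f_i(x)$. Given all $\xi_i$ and $\zeta_i$, the vector $g_j$ is Gaussian with mean $\bar g=m_1^{-1}\sum\zeta_i^2\nabla f_i$ and covariance at most $m_1^{-2}\sum\zeta_i^2\|\nabla f_i\|^2I$. Moreover,
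$$\mathbb E\bar g=\nabla F,\qquad\mathbb E\|\bar g\|^2\le\|\nabla F\|^2+3(1+\|\nabla F\|^2)/m_1.$$
Lemma 7 and smoothness give
$$\mathbb EF(x-g_j/2)-F(x)\le-\frac38\|\nabla F\|^2+\frac{r+3}{8m_1}(1+\|\nabla F\|^2)\le-\frac14\|\nabla F\|^2+\varepsilon^2.\qquad∎$$

**Lemma 9.** *A curvature step from $x$ to $x^+$ satisfies*
$$\mathbb EF(x^+)\le F(x)-c\gamma^3\,\mathbf 1\{\lambda_{\min}(\nabla^2F(x))<-\gamma\}+C\gamma^2\iota.$$

*Proof.* Put $H=\nabla^2F(x)$ and $M=U^\top\widehat HU$. The sampled Hessians act on a common space of dimension at most $rm_2$. Symmetrization and (F4) give
$$\mathbb E\|\widehat H-H\|\le2\sqrt{2\log(2rm_2)/m_2}\le\iota.$$

In Option 2, let $P$ be the orthogonal projector onto the range of $\widehat H$. In Option 1, let $P=I$. The vector $v$ is a function of $(\widehat H,PU,v_0)$. Given these, $(I-P)Uv$ is a centered Gaussian vector with covariance at most $I/k$. By Lemma 7, this part of the step adds at most $\gamma^2\iota$ to the expected value of $F$.

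Put $s=PUv$ and $a=\gamma/36$. Since $v$ is odd in $v_0$, we have $\mathbb Es=0$. Taylor's formula gives
$$\mathbb EF(x^+)-F(x)\le\mathbb E\Big[\frac{a^2}2s^\top Hs+\frac{a^3}6\|s\|^3\Big]+\gamma^2\iota.\tag{11}$$

Let $\mathcal E$ be the event that $\|\widehat H\|\le2$ and $\frac12\|e\|\le\|U^\top e\|\le\frac32\|e\|$ for every $e$ in the range of $P$. The first condition fails with probability at most $\iota$. Given $\widehat H$, (F3) shows that the second fails with probability at most $C\iota^2$ and that $\mathbb E\|PU\|^6\le C$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C\gamma^2\iota$ to (11).

On $\mathcal E$ we have $\|M\|\le9/2$. Since $|\mathsf T_\nu|\le1$ on $[-1,1]$, the component of $v$ in the eigenspaces of $M$ with eigenvalue at least $-\gamma/16$ has norm at most $\iota$. Hence
$$s^\top\widehat Hs=v^\top Mv\le5\iota^2-\gamma\|v\|^2/16.$$
Using $\|s\|\le\frac32\|v\|$ and $\|v\|\le1$, the bracket in (11) is at most
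$$-\frac{a^2\gamma}{64}\|v\|^2+Ca^2\big(\iota^2+\|\widehat H-H\|\big)\quad\text{on }\mathcal E.$$

Finally, suppose $\lambda_{\min}(H)<-\gamma$. For small $c_0$, with probability at least $3/4$ both $\mathcal E$ and $\|\widehat H-H\|\le\gamma/2$ hold, and then $\lambda_{\min}(M)\le-\gamma/8$. With conditional probability at least $3/4$, the component of $v_0$ along a bottom eigenvector has size at least $c\iota/\sqrt k$. This component is multiplied by at least
$$\mathsf T_\nu(1+\gamma/80)\ge\tfrac12\big(1+\sqrt{\gamma/40}\big)^\nu.$$
By the choice of $\nu$, the event $\mathcal E\cap\{\|v\|=1\}$ has probability at least $1/2$. This proves the lemma. ∎

### 5.2 Proof of Theorem 2

*Correctness.* The type of step $j$ is chosen independently of $(x_j,g_j)$. Sum Lemmas 8 and 9 with weights $1-\gamma\ge1/2$ and $\gamma$, and use $\gamma^3\iota=\varepsilon^2$. For the output $\hat x$ we obtain
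$$\frac18\mathbb E\|\nabla F(\hat x)\|^2+c\eta^2\,\mathbb P\big(\lambda_{\min}(\nabla^2F(\hat x))<-\sqrt\eta\big)\le\frac1J+C\varepsilon^2\le Cc_0^2\eta^2.$$
For small $c_0$, the output is second-order $\eta$-stationary with probability at least $7/8$.

*Cost.* Put $\bar n=\min\{n,r/\eta\}$ and $\mathcal L=\log(r/\eta)$. In either option, the gradient estimates use $\mathcal O(\bar n\eta^{-3})$ directional derivatives in expectation. A curvature step makes $\nu$ products with $M$, each using $km_2$ bilinear forms of component Hessians. Here
$$\nu=\mathcal O(\mathcal L\eta^{-1/4}),\qquad k=\mathcal O(\mathcal L\bar n),\qquad m_2=\mathcal O(\mathcal L/\eta).$$
The expected number of curvature steps is $\mathcal O(\eta^{-3/2})$, so their expected total cost is $\mathcal O(\mathcal L^3\bar n\eta^{-11/4})$. Stopping at eight times the expected cost loses probability at most $1/8$.

*Finite differences.* Replace $\langle\nabla f,a\rangle$ and $a^\top\nabla^2f\,a'$ by
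$$\frac{f(x+\mu a)-f(x-\mu a)}{2\mu}\qquad\text{and}\qquad\frac1{4\mu^2}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'f(x+\mu\epsilon a+\mu\epsilon'a').$$
By Assumption 1, the errors are at most $C\mu^2\|a\|^3$ and $C\mu(\|a\|+\|a'\|)^3$. Run the exact and approximate algorithms with the same random choices.

The number of operations is bounded in terms of $(n,\eta)$, and $\|\nabla F(x)\|\le\sqrt2+\|x\|$. Apply Assumption 3 and Markov's inequality to each fresh sample. With probability at least $7/8$, all iterates, random vectors, component gradients and component Hessians in the exact run are then bounded by a number depending only on $(n,\eta)$.

On this event, Assumption 1 makes every update Lipschitz near the exact run, with a constant depending only on $(n,\eta)$. So for a sufficiently small $\mu=\mu(n,\eta)$, the two outputs differ by at most $\eta$. The approximate output is thus second-order $4\eta$-stationary with probability at least $5/8$.

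Replacing $\eta$ by $\eta/4$ proves the bound on $\mathcal Q_2$. Taking only gradient steps proves the bound on $\mathcal Q_1$. ∎

## 6 Conclusion

For ranks at least $\log(1/\eta)$, finding a stationary point of (1) from function values costs $\Theta(\min\{n\eta^{-3},r\eta^{-4}\})$ evaluations. Variance reduction saves a factor $1/\eta$, and low rank replaces $n$ by $r$, but no algorithm obtains both savings in the worst case. For bounded rank, our bounds leave a factor $\eta^{\mathcal O(1/r)}$ undetermined. The hard components are nonconvex and change their directions of curvature from stage to stage, so the lower bound does not cover narrower classes such as generalized linear models.
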